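# Asynchronous Online Learning with Proximity Constraints: Optimal Dependence on Horizon, Delay, and Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization over a network of $N$ agents whose actions are coupled by convex proximity constraints and evaluated with adversarial delays of at most $\tau$ slots. The asynchronous saddle point method of Bedi, Koppel, and Rajawat has regret $\mathcal O(\sqrt T)$ and network discrepancy $\mathcal O(T^{3/4})$, with constants polynomial in the network size. We propose a decentralized momentum method with adaptive edge weights that keeps $\mathcal O(\sqrt T)$ regret and lowers the discrepancy to $\mathcal O(\sqrt T)$. This bound needs no Slater condition, contains no factor of $\log T$, and is optimal. Under Slater's condition with condition number $\kappa$, the method attains zero discrepancy on every connected graph with regret $\mathcal O\big((\log N)^{1/4}\sqrt{\kappa\tau T}\big)$ per agent, for $\tau\ge1$ and $T/\tau$ larger than a polynomial in $\kappa$ and $\log N$. A lower bound for all deterministic algorithms, including centralized ones, matches this rate up to an absolute constant. In particular, the factor $(\log N)^{1/4}$ is necessary.**

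## I. Introduction

Sensor fields and robot teams contain many devices that process data at different speeds. The decisions in force across such a network at a given moment were therefore computed at different times. When neighboring decisions must remain compatible, a designer needs to know what this staleness costs, and whether the cost per device grows with the network.

We examine these questions in the model of Bedi, Koppel, and Rajawat [1], which combines online convex optimization [2] with the proximity constraints of [3]. Each agent receives its costs with an adversarial delay, and the constraints are evaluated at the delayed actions. The main theorem of [1] gives regret $\mathcal O(\sqrt T)$ and cumulative constraint violation, called network discrepancy, $\mathcal O(T^{3/4})$. For $M$ edges, its regret constant is of order $(N+M^2)(1+\tau)$. A second theorem obtains zero discrepancy at regret $\mathcal O(T^{3/4})$. These exponents originate in [4], and the first pair also holds for pairwise constraints under random link failures [5].

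Stronger guarantees are known for a single synchronous learner with fixed constraints. There, $\mathcal O(\sqrt T)$ regret is compatible with bounded violation [6], [7], and even with feasibility in every round [8]. These results do not cover delayed evaluation, since a vector assembled from two feasible iterates need not be feasible. Delayed feedback has been studied for a single constrained learner [9] and for networks that learn a common decision [10].

The best applicable bounds known to us come from work on adversarial constraints. Sinha and Vaze [11] obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation without Slater's condition. Abdullah et al. [12] extend this approach to delay and memory, which includes delayed evaluation. For a fixed comparator and no predictions, their bounds are of order $(1+\tau)^{3/2}\sqrt T$ and $(1+\tau)^{3/2}\sqrt T\log T$. Both methods are centralized, and their constants involve the diameter of the joint action set, which grows as $\sqrt N$.

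The contributions of this paper are the following.

- We give a decentralized algorithm with $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T)$ discrepancy (Theorem 1). The regret per agent can be made independent of the network while each edge has violation $\mathcal O(\sqrt{(1+\tau)T\log N})$, with no cancellation between slots. Neither bound depends on the degrees, diameter, or spectral gap of the graph.
- Under Slater's condition, we obtain zero discrepancy with regret $\mathcal O\big((\log N)^{1/4}\sqrt{\kappa(1+\tau)T}\big)$ per agent (Theorem 2).
- We prove a matching lower bound (Theorem 3). It determines the minimax regret at zero discrepancy in $T$, $\tau$, $\kappa$, and $N$ simultaneously.

Several ingredients are borrowed. The momentum step is Nesterov's [13], in the form of [14], and accelerated penalties were used for offline decentralized optimization in [15]. From [11] we take the idea of controlling exponentially growing penalty weights through the trivial lower bound on regret. Constraint tightening comes from [4]. The lower bound uses the scalar adversary of [16] and the halving argument from online load balancing [17]. The conflict between regret and movement for one learner was studied in [18]. The new elements are a weight that acts both as the penalty of an edge and as the inertia of its endpoints, a momentum schedule that removes $\log T$, and a network that turns the movement of one agent into regret for a constant fraction of all agents.

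Sec. II states the problem and Sec. III develops the algorithm. Sec. IV presents the bounds, Sec. V gives an application, and Sec. VI concludes. The bounds are proved in the appendices.

*Notations:* Norms are Euclidean, $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$, and $[a]_+=\max\{a,0\}$. We write $m=\tau+1$ and $\Lambda=\log_2N$. In the appendices, $\mathcal O(\cdot)$ hides only absolute constants.

## II. Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ agents, $M\le N^2$ edges, and two-way links. Actions lie in a compact convex set $\mathcal X\subset\mathbb R^p$ of diameter at most $R$. For an edge $e=(i,j)$ and $x\in\mathcal X^N$, put
$$x_e=(x_i,x_j),\qquad q_e(x)=h_{ij}(x_i,x_j)-\gamma_{ij}.$$
The convex proximity function $h_{ij}$ and the tolerance $\gamma_{ij}$ are known to both endpoints. We call $x$ feasible if $q_e(x)\le0$ for all $e$.

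In slot $t$, agent $i$ selects $x_{i,t}\in\mathcal X$. The adversary then selects a delay $\tau_i(t)<t$ and reveals the convex cost $f_{i,t-\tau_i(t)}$ to that agent. Costs and constraints are evaluated at the delayed actions $\tilde x_{i,t}=x_{i,t-\tau_i(t)}$. As in [1], define
$$\mathbf{Reg}_T(u)=\sum_{t=1}^T\sum_{i=1}^N\big[f_{i,t-\tau_i(t)}(\tilde x_{i,t})-f_{i,t-\tau_i(t)}(u_i)\big],\tag{1}$$
$$\mathrm{ND}_T=\sum_{e\in\mathcal E}\Big[\sum_{t=1}^Tq_e(\tilde x_t)\Big]_+.\tag{2}$$
The regret $\mathbf{Reg}_T$ is the maximum of (1) over feasible $u$, and (2) is the network discrepancy.

**Example (Random field estimation [1]).** Sensor $i$ estimates the local value of a field from observations $\theta_{i,t}$, with cost $f_{i,t}(x_i)=\|H_ix_i-\theta_{i,t}\|^2$. Spatial regularity is imposed through $h_{ij}=\frac12\|x_i-x_j\|^2$. Even if two sensors hold identical estimates in every slot, different delays make them disagree whenever the estimates change. An algorithm must therefore control the movement of every agent as well as the feasibility of its iterates.

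## III. Algorithm Development

Divide time into $n=\lceil T/m\rceil$ frames of $m$ slots, the last possibly shorter. Agent $i$ plays a single action $x_i^k$ throughout frame $k$. At the end of the frame it forms
$$g_i^k=\frac1m\sum_{t\in\text{frame }k}\nabla f_{i,t-\tau_i(t)}(\tilde x_{i,t}),\tag{3}$$
where $\nabla$ may denote a subgradient.

Fix a tightening parameter $\rho\ge0$. Let $\mathcal C_e\subseteq\mathcal X^2$ be the set on which $q_e\le-\rho$, and put
$$d_e(x)=\operatorname{dist}(x_e,\mathcal C_e),\qquad\mathcal C=\{x\in\mathcal X^N:x_e\in\mathcal C_e\text{ for all }e\}.$$
Each edge carries a weight $\omega_e^k$. The weights define a penalty and an inertia for each agent:
$$\Phi_k(x)=\frac12\sum_e\omega_e^kd_e(x)^2,\qquad w_i^k=1+\sum_{e\ni i}\omega_e^k.\tag{4}$$
The $i$-th block of the penalty gradient is $\nabla_i\Phi_k(y)=\sum_{e\ni i}\omega_e^k[y_e-\mathcal P_{\mathcal C_e}(y_e)]_i$.

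Given a step size $\eta$ and a momentum parameter $b_k\ge1$, the actions are updated by
$$y_i^k=x_i^k+\frac{z_i^k-x_i^k}{b_k},\tag{5}$$
$$z_i^{k+1}=\mathcal P_{\mathcal X}\left[\frac{b_kz_i^k+x_i^k}{b_k+1}-\frac{b_k}{b_k+1}\cdot\frac{\eta g_i^k+b_k\nabla_i\Phi_k(y^k)}{w_i^k}\right],\tag{6}$$
$$x_i^{k+1}=x_i^k+\frac{z_i^{k+1}-x_i^k}{b_k}.\tag{7}$$

An edge gains weight when its constraint is violated or its endpoints move. With $r_e^k=\big(d_e(x^{k+1})^2+\|x_e^{k+1}-x_e^k\|^2\big)^{1/2}$, set
$$\omega_e^{k+1}=(1+a_e^k)\,\omega_e^k,\qquad a_e^k=\frac1{16}\min\Big\{\frac{b_k(r_e^k)^2}{R^2},\frac1{b_k}\Big\}.\tag{8}$$
By (4), this strengthens the constraint and slows down its two agents.

The momentum rises to a design value $B\ge1$, and exceeds it only if some weight becomes very large. Define the level $\ell_k=\max\{1,\lfloor\ln(\max_e\omega_e^k/N)\rfloor\}$, with $\ell_k=1$ for $k\le0$, and set
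$$b_{k+1}=\min\{b_k+\tfrac14,\;B\ell_{k'}^2\},\qquad k'=N\lfloor k/N\rfloor-N.\tag{9}$$

**Algorithm 1** Asynchronous Online Momentum with Adaptive Inertia

> **Require:** $B,\eta,\rho$; any $x^1=z^1\in\mathcal X^N$; $b_1=1$; $\omega_e^1=N/M$.
>
> **For** $k=1,\dots,n$, each agent $i$ in parallel:
> 1. Computes $y_i^k$ by (5) and sends $x_i^k,y_i^k$ to its neighbors.
> 2. Plays $x_i^k$ during frame $k$ and forms $g_i^k$ by (3).
> 3. Computes the weights $\omega_e^k$ of its edges by (8), if $k\ge2$.
> 4. Computes $z_i^{k+1}$, $x_i^{k+1}$, and $b_{k+1}$ by (6), (7), and (9).

**Proposition 1** *Algorithm 1 can be implemented with one message of $2p+1$ numbers to each neighbor per frame. A message may arrive at any time before its frame ends.*

*Proof:* The messages of frames $k-1$ and $k$ give both endpoints of $e$ the vectors $x_e^{k-1},x_e^k,y_e^k$. Hence $\omega_e^k$, (6), and (7) can be computed locally. The extra number serves (9). After each frame $k$ divisible by $N$, every agent starts from its largest incident weight and takes maxima with its neighbors for $N-1$ frames. All agents then know $\ell_k$, which is first needed at the end of frame $k+N$. ∎

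## IV. Regret Bounds

Our first theorem uses three of the assumptions of [1].

**Assumption 1** *Each $f_{i,t}$ is $L_f$-Lipschitz on $\mathcal X$, and each $h_{ij}$ is $L_h$-Lipschitz on $\mathcal X^2$. Subgradients are chosen with norms bounded by these constants.*

**Assumption 2** *A feasible point exists.*

**Assumption 3** *The delays satisfy $0\le\tau_i(t)\le\tau$.*

Put $\|v\|_k^2=\sum_iw_i^k\|v_i\|^2$ and $\Omega_k=\sum_e\omega_e^k$. For $u\in\mathcal C$, define the nonnegative energy
$$E_k=\tfrac12\|x^k-u\|_k^2+\tfrac12\|z^k-u\|_k^2+(b_k^2-b_k)\Phi_k(x^k).\tag{10}$$
The next lemma bounds the regret and the growth of the weights together.

**Lemma 1** *Under Assumptions 1–3, for every $u\in\mathcal C$ and every frame $k$,*
$$\eta\Big[\langle g^k,x^k-u\rangle+L_f\sum_i\|x_i^{k+1}-x_i^k\|\Big]+R^2(\Omega_{k+1}-\Omega_k)\le E_k-E_{k+1}+2\eta^2NL_f^2b_k.\tag{11}$$

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, let $B\ge1$ and $T\ge m(B\Lambda)^4$, and let $\rho\ge0$ be such that $\mathcal C\neq\emptyset$. Then Algorithm 1 with $\eta=R/(2L_f\sqrt{Bn})$ satisfies*
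$$\mathbf{Reg}_T(u)\le10NL_fR\sqrt{BmT}\qquad\text{for all }u\in\mathcal C,\tag{12}$$
$$\sum_{t=1}^T[q_e(\tilde x_t)+\rho]_+\le C_0L_hR\sqrt{\Lambda mT/B}\qquad\text{for all }e\in\mathcal E.\tag{13}$$
*In particular, $\rho=0$ and $B=1$ give*
$$\mathbf{Reg}_T\le10NL_fR\sqrt{(1+\tau)T},\qquad\mathrm{ND}_T\le C_0ML_hR\sqrt{(1+\tau)T\log_2N}.$$

Theorem 1 replaces the discrepancy $\mathcal O(T^{3/4})$ of [1, Theorem 1] by $\mathcal O(\sqrt T)$. The bound (13) applies to each edge separately, and slack in one slot cannot offset violation in another.

**Remark 1** Algorithm 1 projects onto the sets $\mathcal C_e$, each of which involves two agents. If only values and subgradients of $h_{ij}$ are available, as in [1], take $B=1$, fix $b_k\equiv1$, and replace $d_e$ by $[q_e+\rho]_+/(3L_h)$. For all $T\ge m$, (12) still holds, and the sum in (13) is $\mathcal O\big(L_hR\sqrt{mT\log(NT)}\big)$. The proof is at the end of Appendix B.

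### A. Regret bounds with zero network discrepancy

A strictly feasible point lets us absorb the violation (13) by tightening. The agents need to know the parameter $\kappa$ below, but not the point itself.

**Assumption 4** *There are $\kappa\ge1$ and $x^\circ\in\mathcal X^N$ such that $q_e(x^\circ)\le-L_hR/\kappa$ for all $e$.*

**Theorem 2** *Let Assumptions 1–4 hold. Set $B=\kappa\sqrt\Lambda$ and $\rho=C_0L_hR\sqrt{\Lambda m/(BT)}$, and take $\eta$ as in Theorem 1. If $T\ge m\max\{(B\Lambda)^4,C_0^2B\}$, then*
$$\mathrm{ND}_T=0,\qquad\mathbf{Reg}_T\le(10+C_0)\,NL_fR\,\Lambda^{1/4}\sqrt{\kappa mT}.\tag{14}$$

### B. Lower bounds

The following result applies to every deterministic algorithm, even one that knows all constraints, pools all revealed costs, and has unlimited computing power.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $N\ge8$, $\tau\ge1$, $\kappa\ge200$, and $T\ge120\kappa\tau\Lambda^{3/2}$. There is an instance on a tree with $N$ agents that satisfies Assumptions 1–4 with $L_f=L_h=R=3$ and $p<N/2$. On this instance, every deterministic algorithm admits linear costs and delays for which*
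$$\mathbf{Reg}_T\ge cN\Lambda^{1/4}\sqrt{\kappa\tau T}\qquad\text{or}\qquad\max_e\sum_{t=1}^Tq_e(\tilde x_t)\ge c\Lambda^{1/4}\sqrt{\tau T/\kappa}.\tag{15}$$
*If Assumption 4 is dropped, the graph, action set, and constraints can be chosen to depend on $N$ alone.*

Rescaling actions, costs, and constraints extends (15) to arbitrary $L_f,L_h,R$. Zero discrepancy excludes the second alternative in (15). In the common range of Theorems 2 and 3, the minimax regret subject to $\mathrm{ND}_T=0$ is therefore
$$\Theta\big(NL_fR\,(\log N)^{1/4}\sqrt{\kappa\tau T}\big),\tag{16}$$
with absolute constants. The worst case here ranges over graphs, dimensions, and constraints.

Theorem 1 is also tight. On the instance that depends only on $N$, suppose an algorithm has $\mathcal O(\sqrt T)$ regret. A large constant $\kappa$ excludes the first alternative in (15), so $\mathrm{ND}_T=\Omega(\sqrt T)$. Thus a delay of one slot already rules out, under Assumptions 1–3, the bounded violation available to a synchronous learner.

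More precisely, let $B\ge\sqrt\Lambda$ and take $\kappa$ to be a large constant multiple of $B/\sqrt\Lambda$. For large $T$, every deterministic algorithm with the regret guarantee (12) can then be forced to incur violation of order (13) on some edge.

**Remark 2** For $B<\sqrt\Lambda$, the upper and lower bounds on the worst edge differ by at most a factor of order $\Lambda^{1/4}$. We do not claim that the factor $M$ in the summed discrepancy is necessary, and the conditions on $T$ are not optimized. The hard instance has dimension growing with $N$, so a better dependence on $N$ may be possible in fixed dimension.

## V. Application

The field estimation and target localization problems of [1] use the constraint $\frac12\|x_i-x_j\|^2\le\gamma_{ij}$. Projection onto $\mathcal C_e$ moves the two points symmetrically toward their midpoint, which keeps them in $\mathcal X$. Hence
$$[y_e-\mathcal P_{\mathcal C_e}(y_e)]_i=\frac12\Big[1-\frac{\sqrt{2(\gamma_{ij}-\rho)}}{\|y_i-y_j\|}\Big]_+(y_i-y_j),$$
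read as zero when $y_i=y_j$. The work per edge is $\mathcal O(p)$ per frame.

If $\gamma=\min_{ij}\gamma_{ij}>0$, any consensus point satisfies Assumption 4 with $L_h=\sqrt2R$ and $\kappa=\max\{1,\sqrt2R^2/\gamma\}$. For bounded observations, Theorem 2 then gives zero discrepancy with $\mathcal O(\sqrt T)$ regret. Theorem 1 applies even when $\gamma=0$.

## VI. Conclusion

We reduced the network discrepancy of asynchronous online learning with proximity constraints from $\mathcal O(T^{3/4})$ to the optimal $\mathcal O(\sqrt T)$ while retaining $\mathcal O(\sqrt T)$ regret. Under Slater's condition, the minimax regret per agent at zero discrepancy is of order $(\log N)^{1/4}\sqrt{\kappa\tau T}$. A method that exchanges one short message with each neighbor every $\tau+1$ slots attains this rate on every connected graph.

## Appendix A: Proof of Lemma 1

The weights, and hence the levels, are nondecreasing. Induction in (9) gives
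$$1\le b_k\le b_{k+1}\le b_k+\tfrac14,\qquad b_k\le B\ell_k^2.\tag{17}$$
In particular, all iterates lie in $\mathcal X^N$. We drop the index $k$ from the iterates and parameters, and mark index $k+1$ by a plus sign. Put $\Delta=x^+-x$ and $P(x,z)=\frac12\|x-u\|_k^2+\frac12\|z-u\|_k^2$.

*Bound for the proximal step:* Let $v=\eta g+b\nabla\Phi(y)$. By (6), $z^+$ minimizes
$$\langle v,\cdot\rangle+\tfrac12\|\cdot-z\|_k^2+\tfrac1{2b}\|\cdot-x\|_k^2$$
over $\mathcal X^N$. This function is $(1+1/b)$-strongly convex in $\|\cdot\|_k$, so
$$\begin{aligned}\langle v,z^+-u\rangle\le{}&\tfrac12\big(\|z-u\|_k^2-\|z^+-u\|_k^2-\|z^+-z\|_k^2\big)\\&+\tfrac1{2b}\big(\|x-u\|_k^2-\|z^+-u\|_k^2-\|z^+-x\|_k^2\big).\end{aligned}$$
By (7), $z^+-x=b\Delta$ and $\|x^+-u\|_k^2\le(1-\frac1b)\|x-u\|_k^2+\frac1b\|z^+-u\|_k^2$. Therefore
$$\langle v,z^+-u\rangle\le P(x,z)-P(x^+,z^+)-\tfrac12\|z^+-z\|_k^2-\tfrac b2\|\Delta\|_k^2.\tag{18}$$

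*Bound for the penalty:* Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. By (4), it follows that
$$\Phi(x^+)\le\Phi(y)+\langle\nabla\Phi(y),x^+-y\rangle+\tfrac12\|x^+-y\|_k^2.$$
We have $x^+-y=(z^+-z)/b$ and $x^+=(1-\frac1b)x+\frac1bu+\frac1b(z^+-u)$. Convexity of $\Phi$ and $\Phi(u)=0$ then give
$$b^2\Phi(x^+)\le(b^2-b)\Phi(x)+b\langle\nabla\Phi(y),z^+-u\rangle+\tfrac12\|z^+-z\|_k^2.\tag{19}$$

Let $E'$ be $E_{k+1}$ computed with the old weights $\omega^k$. By (17), $(b^+)^2-b^+\le b^2-b/2$. Adding (18) and (19) yields
$$\begin{aligned}\eta\langle g,z^+-u\rangle&\le E_k-E'-\tfrac b2\Phi(x^+)-\tfrac b2\|\Delta\|_k^2\\&\le E_k-E'-\tfrac b4\sum_e\omega_er_e^2-\tfrac b2\|\Delta\|^2,\end{aligned}\tag{20}$$
where we used $\|\Delta\|_k^2=\|\Delta\|^2+\sum_e\omega_e\|\Delta_e\|^2$.

*Bound for the change of weights:* Each edge enters the inertia of two agents, and $d_e(x^+)\le r_e$. Hence
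$$E_{k+1}-E'\le\sum_ea_e\omega_e\big(2R^2+\tfrac12b^2r_e^2\big).$$
The two terms of the minimum in (8) give $a_eR^2\le br_e^2/16$ and $a_eb^2r_e^2/2\le br_e^2/32$. Consequently,
$$E_{k+1}-E'+R^2(\Omega_{k+1}-\Omega_k)\le\tfrac{7b}{32}\sum_e\omega_er_e^2.\tag{21}$$

Finally, $\|g\|\le L_f\sqrt N$ and $b\ge1$ imply
$$\eta\langle g,x-z^+\rangle+\eta L_f\sum_i\|\Delta_i\|\le2\eta bL_f\sqrt N\|\Delta\|\le\tfrac b2\|\Delta\|^2+2\eta^2NL_f^2b.\tag{22}$$
Adding (20), (21), and (22) proves (11). ∎

## Appendix B: Proof of Theorem 1

We first bound the regret and the total weight. We then convert the bound on the weights into a bound on the discrepancy.

*To obtain the regret bound:* In frame $k$, we have $\tilde x_{i,t}\in\{x_i^{k-1},x_i^k\}$, where $x^0=x^1$. Convexity and (3) give $\mathbf{Reg}_T(u)\le mS$, with
$$S=\sum_{k=1}^n\Big[\langle g^k,x^k-u\rangle+L_f\sum_i\|x_i^{k+1}-x_i^k\|\Big].$$
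Initially $\Omega_1=N$, and $E_1\le3NR^2$ because $b_1=1$. Since $(\ln s)^2\le s$ for $s\ge1$, (17) implies $b_k\le B\Omega_{n+1}/N$. The last terms of (11) therefore sum to at most $R^2\Omega_{n+1}/2$. Summing (11) gives
$$\eta S+\tfrac12R^2\Omega_{n+1}\le4NR^2.\tag{23}$$
As $\Omega_{n+1}\ge N$, we get $S\le7NL_fR\sqrt{Bn}$. Together with $m\sqrt n\le\sqrt{2mT}$, this proves (12).

*To bound the weights:* Trivially $S\ge-nNL_fR$, so (23) gives $\Omega_{n+1}\le9N\sqrt n$. Put $\ell_*=\ln(9\sqrt n)$. Then $\ell_k\le\ell_*$ and $b_k\le B\ell_*^2$ for all $k\le n$.

Fix an edge $e$, and write $a_k=a_e^k$ and $r_k=r_e^k$. Since $a_k\le2\ln(1+a_k)$,
$$\sum_{k=1}^na_k\le2\ln\frac{\omega_e^{n+1}}{\omega_e^1}\le2(\ln M+\ell_*).\tag{24}$$
We claim that there is a set of $\mathcal O(n^{1/4}\ell_*^2)$ frames, called *late*, such that
$$\sum_{k\text{ not late}}\frac{a_k}{b_k}=\mathcal O(\Lambda/B).\tag{25}$$
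Recall that $B\Lambda\le n^{1/4}$ by the hypothesis on $T$.

Suppose first that $N\ge n^{1/4}$. Call $k$ late if $b_k<B$. By (9), there are at most $4B$ late frames. In this case $\ln M+\ell_*=\mathcal O(\Lambda)$, so (24) implies (25).

Suppose next that $N<n^{1/4}$. Call $k$ late if $b_k<B\ell_k^2$. At most $4B\ell_*^2$ frames have $k=1$ or $b_k=b_{k-1}+\frac14$. Any other late frame has $b_k=B\ell_{(k-1)'}^2$ with $(k-1)'\ge k-2N$, and hence $\ell_{k-2N}<\ell_k$. Each of the at most $\ell_*$ jumps of the level accounts for at most $2N$ such frames. This gives the claimed number of late frames.

To prove (25) in this case, consider $\theta_k=\ln(\omega_e^k/N)$. This sequence starts at $-\ln M$, and its $k$-th increment lies in $[a_k/2,1]$. The frames with $\theta_k<2$ therefore have $\sum a_k\le2(\ln M+3)$. For each integer $j\ge2$, the frames with $\lfloor\theta_k\rfloor=j$ have $\sum a_k\le4$. In frames that are not late, $b_k\ge B$ in the first group and $b_k\ge Bj^2$ in group $j$. The sum in (25) is thus at most
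$$\frac1B\Big(2\ln M+6+4\sum_{j\ge2}j^{-2}\Big)=\mathcal O(\Lambda/B).$$

*To obtain the discrepancy bound:* For a slot $t$ in frame $k\ge2$,
$$[q_e(\tilde x_t)+\rho]_+\le L_h\big(d_e(x^k)+\|x_e^k-x_e^{k-1}\|\big)\le\sqrt2L_hr_{k-1}.$$
In the first frame the left side is at most $\sqrt2L_hR$. Hence
$$\sum_{t=1}^T[q_e(\tilde x_t)+\rho]_+\le\sqrt2\,mL_h\Big(R+\sum_{k=1}^nr_k\Big).\tag{26}$$

Call $k$ *saturated* if $b_kr_k>R$. A saturated frame has $a_k=1/(16b_k)\ge1/(16B\ell_*^2)$, so (24) limits their number to $\mathcal O(B\Lambda\ell_*^3)$. The late and saturated frames together number $\mathcal O(n^{1/4}\ell_*^3)=\mathcal O(n^{3/8})$, and each has $r_k\le2R$.

In every other frame, $r_k=4R\sqrt{a_k/b_k}$. The Cauchy–Schwarz inequality and (25) give
$$\sum_{k=1}^nr_k=\mathcal O\big(Rn^{3/8}+R\sqrt{n\Lambda/B}\big)=\mathcal O\big(R\sqrt{n\Lambda/B}\big),$$
where the last step uses $B\le n^{1/4}$. Substituting into (26) proves (13). ∎

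*Proof of Remark 1:* Here $x^k=y^k=z^k$. The new $d_e$ is convex, is $\frac13$-Lipschitz, and vanishes on $\mathcal C_e$. Smoothness was used only in (19), so we verify that inequality directly.

Let $d=d_e(x)$ and $s=\|\Delta_e\|$, and let $v_e$ be the subgradient of $\frac12d_e^2$ at $x_e$ given by the chain rule. Then $\langle v_e,x_e^+-u_e\rangle\ge d^2-ds/3$. Since $\frac12d^2-\frac23ds+\frac49s^2\ge0$,
$$\tfrac12d_e(x^+)^2\le\tfrac12(d+s/3)^2\le\langle v_e,x_e^+-u_e\rangle+\tfrac12s^2.$$
Multiplying by $\omega_e$ and summing gives (19) with $b=1$. Thus (11), (12), and (24) remain valid for $T\ge m$.

Now $r_k\le2R$ implies $r_k\le8R\sqrt{a_k}$ in every frame, so $\sum_kr_k\le8R\sqrt{2n(\ln M+\ell_*)}$. Inequality (26) holds with $4$ in place of $\sqrt2$, and the claim follows. ∎

## Appendix C: Proof of Theorem 2

Put $\theta=\rho\kappa/(L_hR)=C_0\sqrt{Bm/T}\le1$. For any feasible $u$, convexity shows that $u'=(1-\theta)u+\theta x^\circ$ lies in $\mathcal C$. Theorem 1 therefore applies.

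The right side of (13) equals $\rho T$. Hence $\sum_tq_e(\tilde x_t)\le0$ on every edge, and $\mathrm{ND}_T=0$. Since $\|u_i'-u_i\|\le\theta R$, (12) gives
$$\mathbf{Reg}_T(u)\le\mathbf{Reg}_T(u')+TNL_fR\theta\le(10+C_0)NL_fR\sqrt{BmT}.$$
Substituting $B=\kappa\sqrt\Lambda$ proves (14). ∎

## Appendix D: Proof of Theorem 3

We construct a network in which low regret forces a randomly chosen agent to move a long distance. Delays turn this movement into violation, unless most agents pay for slack in the constraints.

*The network:* Let $K=\lfloor\Lambda\rfloor-2$, so that $K\ge\max\{1,\Lambda/4\}$. Let $\mathcal A$ be the set of nonempty binary strings of length at most $K$. An action is a pair $(s,v)$, with $s\in[0,1]$ and $v$ in the unit ball of $\mathbb R^{\mathcal A}$. Thus $p=2^{K+1}-1<N/2$, and the diameter is $\sqrt5\le3$.

There is a *hub*, labeled $0$. For each $j\in\{0,1\}^K$, a *relay* $j$ is attached to the hub and a *probe* $j'$ is attached to that relay. The remaining $N_c=N-1-2^{K+1}\ge3N/8$ agents are *carriers*, attached to the hub.

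Let $\Pi_j$ restrict a vector to the coordinates indexed by prefixes of $j$. Put $\bar\delta=9/\kappa\le1/22$ and fix $\delta\in\{0,\bar\delta\}$. For each carrier $i$ and relay $j$, define
$$\begin{aligned}q_{i0}&=\|v_i-v_0\|+\delta(s_0-2s_i),\\q_{0j}&=\|\Pi_j(v_0-v_j/\sqrt K)\|+\delta(s_j-2s_0),\\q_{jj'}&=\|v_j-v_{j'}\|-\delta s_j.\end{aligned}\tag{27}$$
These functions are convex and 3-Lipschitz. They all equal $-\delta$ when every agent plays $(1,0)$. The choice $\delta=\bar\delta$ satisfies Assumption 4, while $\delta=0$ gives an instance depending only on $N$. The argument covers both choices.

*The parameters:* Set
$$Z=K^{1/4}\sqrt{\tau T/\bar\delta},\qquad H=\Big\lceil\frac Z{\tau\sqrt K}\Big\rceil,\qquad J=\Big\lfloor\frac{T/\tau-2}K\Big\rfloor.$$
The hypothesis on $T$ gives $T/\tau\ge1024K^{3/2}/\bar\delta$, which implies
$$Z\le\tau H\sqrt K\le2Z,\qquad J\ge\frac T{2\tau K}\ge8H.\tag{28}$$
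Divide the indices $\tau+1,\dots,(KJ+1)\tau$ into $K$ consecutive phases, each consisting of $J$ blocks of $\tau$ indices. All these indices are at most $T-\tau$.

*The delays:* All delays are zero in the first $\tau$ slots. Afterward, every agent other than a probe has delay $\tau$. Probe $j'$ receives whichever delay in $\{0,\tau\}$ makes $q_{jj'}$ larger, with ties resolved in favor of $0$. For $t\le T-\tau$, the norm terms of the last two constraints in (27), evaluated in slot $t+\tau$, are then
$$\mu_{j,t}=\|\Pi_j(v_{0,t}-v_{j,t}/\sqrt K)\|,\qquad\nu_{j,t}=\max\{\|v_{j,t}-v_{j',t}\|,\|v_{j,t}-v_{j',t+\tau}\|\}.$$

*The costs:* Draw $j^*$ uniformly from $\{0,1\}^K$. Only the carriers have nonzero costs, and outside the phases their cost is $s$. In phase $k$, let $\alpha$ be the first $k-1$ bits of $j^*$. In block $l$ of that phase, every carrier has cost
$$s+g_{\alpha0,l}\,v[\alpha0]+g_{\alpha1,l}\,v[\alpha1].$$

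The coefficients follow the rule of [16]. For $\beta\in\{\alpha0,\alpha1\}$, let $\zeta_{\beta,l}\in[-1,1]$ be the average of $v_{j,t}[\beta]$ over the relays $j$ with prefix $\beta$ and the indices $t$ in block $l$. Put
$$W_{\beta,l}=\sum_{l'\le l}g_{\beta,l'},\qquad\xi_{\beta,l}=\zeta_{\beta,l}+\frac{W_{\beta,l-1}}{2H}.$$
If $|W_{\beta,l-1}|=H$, set $g_{\beta,l}=0$. Otherwise set $g_{\beta,l}=1$ when $\xi_{\beta,l}\ge0$, and $g_{\beta,l}=-1$ when $\xi_{\beta,l}<0$.

These costs are 3-Lipschitz. They are well defined because the delay reveals them only after all actions of their block have been chosen. Moreover, all actions and costs in phase $k$ are determined by $\alpha$.

Write $W_\beta=W_{\beta,J}$, so that $|W_\beta|\le H$. Since $g_{\beta,l}\xi_{\beta,l}\ge0$ and $2\sum_lg_{\beta,l}W_{\beta,l-1}\le W_\beta^2$,
$$\sum_{l=1}^Jg_{\beta,l}\zeta_{\beta,l}\ge-\frac{W_\beta^2}{4H}\ge-\frac{|W_\beta|}4.\tag{29}$$
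If $|W_\beta|<H$, no coefficient is zero, and so
$$|\xi_{\beta,l+1}|\ge|\xi_{\beta,l}|+\frac1{2H}-|\zeta_{\beta,l+1}-\zeta_{\beta,l}|.$$
Summing, and using $|\xi_{\beta,J}|\le3/2$ and $J\ge8H$, we obtain
$$|W_\beta|<H\quad\Longrightarrow\quad\sum_{l<J}|\zeta_{\beta,l+1}-\zeta_{\beta,l}|\ge\frac{J-1}{2H}-\frac32\ge\frac J{4H}.\tag{30}$$

*Consequences of small discrepancy:* Put $c_1=1/2000$ and $V=c_1\bar\delta Z$. Suppose, for a contradiction, that for every $j^*$,
$$\mathbf{Reg}_T\le c_1N_cZ\qquad\text{and}\qquad\sum_tq_e(\tilde x_t)\le V\ \text{ for all }e.\tag{31}$$
Let $S_i=\sum_{t=1}^T\tilde s_{i,t}\ge0$. Let $\bar S$ and $\bar v_t$ be the averages of $S_i$ and $v_{i,t}$ over the carriers. Sum the constraints (27) over time, and average the first over the carriers. Using each resulting inequality in the next gives, for every relay $j$,
$$\begin{aligned}\sum_{t\le T-\tau}\|\bar v_t-v_{0,t}\|+\delta S_0&\le2\delta\bar S+V,\\\sum_{t\le T-\tau}\mu_{j,t}+\delta S_j&\le4\delta\bar S+3V,\\\sum_{t\le T-\tau}\nu_{j,t}&\le4\delta\bar S+4V.\end{aligned}\tag{32}$$

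*Consequences of small regret:* Let $\beta_k$ be the prefix of $j^*$ of length $k$, and let $\beta_k^\circ$ be that prefix with its last bit flipped. Define a comparator with all $s$-coordinates zero, as follows.

- The hub and the carriers have $v[\beta_k^\circ]=-\operatorname{sign}(W_{\beta_k^\circ})/\sqrt K$ for each $k$.
- A relay with prefix $\beta_k^\circ$, and its probe, have $v[\beta_k^\circ]=-\operatorname{sign}(W_{\beta_k^\circ})$.
- All other coordinates are zero.

A string has at most one prefix of the form $\beta_k^\circ$, so all these vectors lie in the unit ball. Every constraint in (27) holds with equality. The total comparator cost per carrier is $-(\tau/\sqrt K)\sum_k|W_{\beta_k^\circ}|$.

Now consider the algorithm's average carrier cost at an index $t$ in phase $k$. Replacing $\bar v_t$ by $v_{0,t}$ changes it by at most $\sqrt2\|\bar v_t-v_{0,t}\|$. Next, for both $\beta\in\{\alpha0,\alpha1\}$, replace $v_{0,t}[\beta]$ by the average of $v_{j,t}[\beta]/\sqrt K$ over relays with prefix $\beta$. This changes the cost by at most twice the average of $\mu_{j,t}$ over relays with prefix $\alpha$, which equals $2\mathbb E[\mu_{j^*,t}\mid\alpha]$. By (29) and (32),
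$$\begin{aligned}\frac{\mathbb E\,\mathbf{Reg}_T}{N_c}\ge{}&\mathbb E\bar S-\sqrt2(2\delta\,\mathbb E\bar S+V)-2(4\delta\,\mathbb E\bar S+3V)\\&+\frac\tau{\sqrt K}\sum_{k=1}^K\mathbb E\Big[|W_{\beta_k^\circ}|-\frac{|W_{\beta_k}|+|W_{\beta_k^\circ}|}4\Big].\end{aligned}$$

Given $\alpha$, the values $W_{\alpha0}$ and $W_{\alpha1}$ are fixed, and the $k$-th bit of $j^*$ is uniform. The $k$-th expectation in the last sum therefore equals $\frac12\mathbb E|W_{\beta_k}|$. Put $\pi=\frac1K\sum_k\Pr(|W_{\beta_k}|=H)$. Using (28) and $\delta\le1/22$, we find
$$c_1Z\ge(1-11\delta)\mathbb E\bar S-8V+\tfrac12\pi\tau H\sqrt K\ge\tfrac12\mathbb E\bar S-8V+\tfrac12\pi Z.$$
Since $8V\le c_1Z$, it follows that
$$\mathbb E\bar S\le4c_1Z,\qquad\pi\le4c_1\le\tfrac12.\tag{33}$$

*The movement of relay $j^*$:* Let $D_{j,k}$ be the sum of $\|v_{j,t+\tau}-v_{j,t}\|$ over those $t$ for which both $t$ and $t+\tau$ lie in phase $k$. The triangle inequality through $v_{j',t+\tau}$ bounds each term by $\nu_{j,t}+\nu_{j,t+\tau}$. Thus (32) and (33) give
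$$\sum_k\mathbb ED_{j^*,k}\le8\delta\,\mathbb E\bar S+8V\le40c_1\bar\delta Z.\tag{34}$$

On the other hand, the numbers $D_{j,k}$ are determined by $\alpha$. Given $\beta_k$, the string $j^*$ is uniform among those with prefix $\beta_k$. Hence
$$\mathbb E[D_{j^*,k}\mid\beta_k]\ge\tau\sum_{l<J}|\zeta_{\beta_k,l+1}-\zeta_{\beta_k,l}|.$$
By (30), (33), and (28),
$$\sum_k\mathbb ED_{j^*,k}\ge(1-\pi)\frac{\tau KJ}{4H}\ge\frac T{16H}\ge\frac{\tau T\sqrt K}{32Z}=\frac{\bar\delta Z}{32}.$$
This contradicts (34), because $40c_1=1/50$.

Therefore (31) fails for some $j^*$. Substituting
$$Z=\tfrac13K^{1/4}\sqrt{\kappa\tau T},\qquad\bar\delta Z=3K^{1/4}\sqrt{\tau T/\kappa},\qquad K\ge\Lambda/4,\qquad N_c\ge3N/8$$
proves (15). ∎
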